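\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{microtype}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Sharp Learning Rate Conditions for Local Optimality of Stochastic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Optimality of Stochastic Quantization}
\institute{}
\maketitle

\begin{abstract}
This paper determines which learning rates lead the Stochastic Quantization (SQ) algorithm to a local minimizer of the distortion of order $r$. The convergence theorem of Kozyriev and Norkin assumes square-summable steps and a condition on critical values, and it gives convergence to a connected set of critical points. We prove that for $r>1$ and nonincreasing steps $\rho_t$, the centers converge almost surely to a local minimizer, for every finite dataset inside the constraint set and every initialization, if and only if $\rho_t\log t\to0$ and $\limsup_t(\rho_0+\dots+\rho_{t-1})/\varphi_r(t)=\infty$. Here $\varphi_r(t)=\log t$ for $r\le2$ and $\varphi_r(t)=(t/\log t)^{1-2/r}$ for $r>2$. For steps proportional to $t^{-\gamma}$, the criterion reads $0<\gamma<1$ and $0<\gamma\le2/r$, respectively. No genericity of the data and no added noise are needed. We also show that the partition of the data stops changing in finite time, remove the condition on critical values for all $r\ge1$, and replace square summability by a necessary and sufficient condition.
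\end{abstract}

\section{Introduction}

A quantizer replaces a large weighted set of points by $K$ centers. Its quality is measured by the mean $r$-th power of the distance from a point to its nearest center. For $r=2$, the standard solvers are the K-Means algorithm \cite{Lloyd} and its stochastic versions \cite{BottouBengio}. A fixed point of K-Means need not be a local minimizer: if a data point is equidistant from two centers, reassigning it opens a direction of descent \cite{SelimIsmail}. Li et al.\ \cite{LiMetelTakeda} modify the batch algorithm to handle such ties.

The SQ algorithm, studied by Kozyriev and Norkin \cite{KN}, samples one point per iteration and applies a projected gradient step to the nearest center. Their Theorem~1, which rests on the theory of Ermoliev and Norkin \cite{ErmolievNorkin}, assumes that
\begin{equation}\label{rm:eq}
\rho_t>0,\qquad \sum_t\rho_t=\infty,\qquad \sum_t\rho_t^2<\infty,
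\end{equation}
and that the set of critical values contains no interval. It concludes that the objective values converge and that the iterates approach a connected component of the critical set. It does not say whether the centers have a limit, or whether such a limit is a local minimizer.

The closest earlier answer is due to Tang and Monteleoni \cite{Tang}. For $r=2$, they prove convergence to a K-Means fixed point, with a rate, on an event of probability at least $1-\delta$. They use steps $c/(t+t_0)$ with large data-dependent constants, and they \emph{assume} that no fixed point has a tie. For continuous distributions, convergence to the stationary set is studied in \cite{Cardot,Dasgupta}.

General nonsmooth theory does not settle the question either. For definable problems, Davis et al.\ \cite{DDKL} prove criticality of limit points under (\ref{rm:eq}) with no separate hypothesis on critical values. Convergence to local minimizers is known for generic linear perturbations of weakly convex or subdifferentially regular definable functions, when the noise excites all directions \cite{BHS,DDJ}. Without regularity it can fail \cite{JLi,LiHu}. Li and Hu \cite{LiHu} show that Gaussian noise avoids any given point whose limiting subdifferential does not contain zero. In quantization, the objective is not regular at ties, the noise takes finitely many values, and a tied fixed point can have zero as a limiting subgradient.

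Our main result, Theorem~\ref{main:thm}, is an exact criterion for local optimality of the unmodified algorithm. It shows that a learning rate can satisfy (\ref{rm:eq}) and still decay too fast, and that the threshold changes at $r=2$. For $r=3$, the value used in the experiments of \cite{KN}, the largest admissible decay exponent is $2/3$. For $r>4$, no nonincreasing sequence satisfying (\ref{rm:eq}) is admissible. Two results prepare the way. Theorem~\ref{conv:thm} strengthens \cite[Theorem~1]{KN} in both its hypotheses and its conclusion, and Theorem~\ref{part:thm} shows that the partition stabilizes.

Several of our tools are classical. The noise condition in Lemma~\ref{steps:lem} is that of Kushner and Clark \cite{KushnerClark}, and its validity for bounded noise when $\rho_t\log t\to0$ is well known \cite{Benaim}. Separating the largest coefficients of a random sum follows \cite{MS}, and the level-crossing argument in Theorem~\ref{conv:thm} follows \cite{Nurminskii,ErmolievNorkin}. Deducing nonconvergence from a uniformly positive escape probability is the strategy of Pemantle \cite{Pemantle90}, who also studied one-sided convergence in urn models \cite{Pemantle91}.

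\section{Stochastic Quantization}

Throughout, the order $r\ge1$ and a deterministic sequence $\rho_t>0$ are fixed, and the norm is Euclidean.

\begin{definition}
Let $\Xi=\{\xi_1,\dots,\xi_I\}\subset\R^n$ consist of distinct points with weights $p_i>0$, $\sum_ip_i=1$, and let $Y\subset\R^n$ be nonempty, compact and convex. With $\ell_i(z)=\|z-\xi_i\|^r$, the quantization problem is
\begin{equation}
\min_{y=(y_1,\dots,y_K)\in Y^K}F(y),\qquad F(y)=\sum_{i=1}^Ip_id_i(y),\qquad d_i(y)=\min_{1\le k\le K}\ell_i(y_k).
\end{equation}
\end{definition}

An \emph{assignment} is a map $\sigma:\{1,\dots,I\}\to\{1,\dots,K\}$, and the sets $\sigma^{-1}(k)$ are its \emph{cells}. The functions $F_\sigma(y)=\sum_ip_i\ell_i(y_{\sigma(i)})$ are convex, and $F=\min_\sigma F_\sigma$. Let $S_i(y)=\{k:\ell_i(y_k)=d_i(y)\}$. The set of \emph{active} assignments is
\[
\cA(y)=\{\sigma:F_\sigma(y)=F(y)\}=S_1(y)\times\dots\times S_I(y).
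\]
By continuity, $\cA(y')\subset\cA(y)$ for $y'$ near $y$. As in \cite{KN}, the generalized gradient set and the critical set are
\[
\partial F(y)=\sum_ip_i\,\mathrm{conv}\!\!\bigcup_{k\in S_i(y)}\!\!\partial_y\ell_i(y_k),\qquad
Y^*=\{y\in Y^K:0\in\partial F(y)+N_{Y^K}(y)\},
\]
where $N_{Y^K}$ is the normal cone.

\begin{lemma}\label{crit:lem}
(a) A point $y\in Y^K$ is critical if and only if it minimizes $H_y=\max_{\sigma\in\cA(y)}F_\sigma$ over $Y^K$. It is a local minimizer of $F$ on $Y^K$ if and only if it minimizes each $F_\sigma$, $\sigma\in\cA(y)$, over $Y^K$.

(b) The set $F(Y^*)$ is finite. If $r>1$, each set $d_i(Y^*)$ is finite.
\end{lemma}

\begin{proof}
The convex function $H_y(w)=\sum_ip_i\max_{k\in S_i(y)}\ell_i(w_k)$ has subdifferential $\partial F(y)$ at $y$, and $F=\min_{\sigma\in\cA(y)}F_\sigma$ near $y$. This gives (a).

There are finitely many possible sets $\cA(y)$, so for (b) it suffices to compare $y,y'\in Y^*$ with $\cA(y)=\cA(y')$. Both minimize $H_y=H_{y'}$, hence $F(y)=F(y')$. At their midpoint $w$, we have $\max_{k\in S_i(y)}\ell_i(w_k)\le(d_i(y)+d_i(y'))/2$, and minimality forces equality for every $i$. If $r>1$, strict convexity gives $y_k=y'_k$ for a maximizing $k$. Thus $d_i(y)=d_i(y')$. \qed
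\end{proof}

The algorithm starts from $y^0\in Y^K$. At time $t$, a tie-breaking rule selects $\sigma_t\in\cA(y^t)$, an index $i_t$ is drawn with law $p$, and
\begin{equation}\label{sq:eq}
y_k^{t+1}=\Pi_Y\bigl(y_k^t-\rho_t\ind\{\sigma_t(i_t)=k\}\,g_{i_t}(y_k^t)\bigr),\qquad k=1,\dots,K.
\end{equation}
Here $\Pi_Y$ is the projection onto $Y$, $g_i(z)=r\|z-\xi_i\|^{r-2}(z-\xi_i)$, and $g_i(\xi_i)=0$. The variables $y^t,\sigma_t,i_0,\dots,i_{t-1}$ are measurable with respect to the history $\cF_t$, and $i_t$ is independent of $\cF_t$. Thus tie-breaking may be randomized or depend on the past. An \emph{instance} is a choice of $n,K,\Xi,p,Y,y^0$ and a tie-breaking rule.

Let $D$ be the diameter of $Y^K$, let $p_{\min}=\min_ip_i$, and let $L\ge1$ bound all $\|g_i\|$ on $Y$. Then $\ell_i$, $F_\sigma$ and $F$ are $L$-Lipschitz on the feasible sets, and $\|y^{t+1}-y^t\|\le L\rho_t$. For $z,w\in Y$, nonexpansiveness of $\Pi_Y$ and convexity give
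\begin{equation}\label{basic:eq}
\begin{aligned}
\|\Pi_Y(z-\rho g_i(z))-w\|^2&\le\|z-w\|^2-2\rho\langle g_i(z),z-w\rangle+L^2\rho^2\\
&\le\|z-w\|^2-2\rho\,(\ell_i(z)-\ell_i(w))+L^2\rho^2.
\end{aligned}
\end{equation}

The \emph{mass} of a set of times is the sum of the corresponding steps. Put $\tau_t=\sum_{s<t}\rho_s$, and divide time into blocks $J_m=\{t:m\le\tau_t<m+1\}$. Let $N_m(\varepsilon)$ be the least cardinality of a subset of $J_m$ of mass at least $\varepsilon$, or $\infty$ if there is none. We replace (\ref{rm:eq}) by
\begin{equation}\label{C:eq}
\tau_t\to\infty,\qquad \sum_me^{-N_m(\varepsilon)}<\infty\quad\text{for every }\varepsilon>0.
\end{equation}
Keeping the largest steps of a subset shows that $N_m(\varepsilon/j)\le N_m(\varepsilon)/j+1$ for integers $j\ge1$. Hence (\ref{C:eq}) is unchanged if the exponent is multiplied by a positive constant. It also implies $\rho_t\to0$, since a step of size at least $\varepsilon$ makes $N_m(\varepsilon)=1$. Whenever $\rho_t\to0$ and $\tau_t\to\infty$, all late blocks have mass in $[1/2,2]$, and we write $t_m=\min J_m$.

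\begin{lemma}\label{steps:lem}
(a) Conditions (\ref{rm:eq}) imply (\ref{C:eq}). For nonincreasing steps, (\ref{C:eq}) holds if and only if $\tau_t\to\infty$ and $\rho_t\log t\to0$.

(b) Under (\ref{C:eq}), uniformly bounded martingale differences $\zeta_t$ satisfy, almost surely and for every $T>0$,
\[
\lim_{a\to\infty}\ \max_{b\ge a:\ \tau_b-\tau_a\le T}\Bigl|\sum_{t=a}^{b-1}\rho_t\zeta_t\Bigr|=0.
\]
In particular, $\tau_t^{-1}\sum_{s<t}\rho_s\ind\{i_s=j\}\to p_j$ almost surely.
\end{lemma}

\begin{proof}
It suffices to consider late blocks and $\varepsilon\le1/2$.

(a) The Cauchy--Schwarz inequality gives $e^{-N_m(\varepsilon)}\le1/N_m(\varepsilon)\le\varepsilon^{-2}\sum_{J_m}\rho_t^2$. For steps decreasing to zero with $\tau_t\to\infty$, we have $\varepsilon/\rho_{t_m}\le N_m(\varepsilon)\le\varepsilon/\rho_{t_{m+1}}+1$. A nonincreasing summable sequence is $O(1/m)$, so (\ref{C:eq}) is equivalent to $\rho_{t_m}\log m\to0$, that is, to $\rho_t\log\tau_t\to0$. Since $t\rho_t\le\tau_t\le t\rho_0$, this is equivalent to $\rho_t\log t\to0$.

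(b) Suppose $|\zeta_t|\le1$, and put $N=N_m(\varepsilon)$. The $N-1$ largest steps of $J_m$ have mass below $\varepsilon$. Each remaining step is at most $2/N$, so their squares sum to at most $4/N$. By the maximal Azuma--Hoeffding inequality, some partial sum over $J_m$ exceeds $2\varepsilon$ in absolute value with probability at most $2e^{-\varepsilon^2N/8}$. These bounds are summable, and the Borel--Cantelli lemma applies. A window of mass at most $T$ meets a bounded number of blocks, which proves the first claim. Summing over blocks gives the second. \qed
\end{proof}

\subsection{Convergence of the Centers}

\begin{theorem}\label{conv:thm}
Let $r\ge1$ and assume (\ref{C:eq}). For every instance, almost surely, $F(y^t)$ converges and the limit points of $y^t$ form a connected subset of $Y^*$. If $r>1$, then $y^t$ converges almost surely to a single point of $Y^*$.

Conversely, if (\ref{C:eq}) fails, there is an instance with $\Xi\subset Y$ and $Y^*=\{0\}$ for which $\Prob(y^t\to0)<1$.
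\end{theorem}

\begin{proof}
\emph{Step 1: descent near a noncritical point.} Write (\ref{sq:eq}) as $y^{t+1}=\Pi_{Y^K}(y^t-\rho_tG^t)$. The vector $\bar G^t=\E[G^t\mid\cF_t]$ is a subgradient of $F_{\sigma_t}$ at $y^t$. Apply Lemma~\ref{steps:lem}(b) to $\langle G^t-\bar G^t,y^t\rangle$ and to the coordinates of $G^t-\bar G^t$. The first line of (\ref{basic:eq}) then gives, almost surely and for every $T$,
\begin{equation}\label{window:eq}
\|y^b-w\|^2\le\|y^a-w\|^2-2\sum_{t=a}^{b-1}\rho_t\bigl(F(y^t)-F_{\sigma_t}(w)\bigr)+o(1)
\end{equation}
as $a\to\infty$, uniformly over $w\in Y^K$ and $0\le\tau_b-\tau_a\le T$. Fix such a trajectory.

Suppose that $y^a\to\bar y\notin Y^*$ along a sequence of times $a\to\infty$. By Lemma~\ref{crit:lem}, there are $w\in Y^K$ and $c>0$ with $F_\sigma(w)\le F(\bar y)-2c$ for all $\sigma\in\cA(\bar y)$. Let $U$ be a closed ball about $\bar y$, of any radius $\delta$ so small that $\cA(y)\subset\cA(\bar y)$ and $F(y)\ge F(\bar y)-c$ on $U$. Let $\nu$ be the first exit time from $U$ after $a$. By (\ref{window:eq}), $\tau_\nu-\tau_a\le T:=D^2/c+2$ for large $a$. Now apply (\ref{window:eq}) with $\bar y$ in place of $w$. Since $F_{\sigma_t}(\bar y)=F(\bar y)$ before the exit, we get $\delta^2\le2\sum_{a\le t<\nu}\rho_t(F(\bar y)-F(y^t))+o(1)$. Thus, for large $a$ in the sequence,
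\begin{equation}\label{descent:eq}
\min_{a\le t<\nu}F(y^t)\le F(\bar y)-\delta^2/(4T).
\end{equation}

\emph{Step 2: convergence of values.} Suppose that $F(y^t)$ does not converge. Choose $\alpha_1<\alpha_2$ strictly between its lower and upper limits, with $\alpha_1\notin F(Y^*)$. There are arbitrarily late times $a<b$ such that $F(y^a)\le\alpha_1<F(y^t)$ for $a<t\le b$, and $F(y^b)\ge\alpha_2$. Along a subsequence, $y^a\to\bar y$ with $F(\bar y)=\alpha_1$, so $\bar y\notin Y^*$. Take $U$ so small that $F<\alpha_2$ on it. Then $\nu\le b$, which contradicts (\ref{descent:eq}).

Hence $F(y^t)$ converges, and (\ref{descent:eq}) shows that every limit point is critical. The limit set is connected because the sequence is bounded and its increments tend to zero.

\emph{Step 3: convergence of centers.} Let $r>1$. By connectedness and Lemma~\ref{crit:lem}(b), each $d_i(y^t)$ has a limit $d_i^*$. Suppose that the connected limit set $\Omega$ of some center $y_k^t$ has more than one point. For $z\in\Omega$, we have $\ell_i(z)\ge d_i^*$ for all $i$. Put $A(z)=\{i:\ell_i(z)=d_i^*\}$, and choose $z\in\Omega$ with $|A(z)|$ minimal. Take a closed ball $U$ about $z$, of radius $\delta$, such that $\Omega\not\subset U$ and $\ell_i>d_i^*$ on $U$ for $i\notin A(z)$. There is $z'\in\Omega\cap U$ different from $z$, and minimality gives $A(z')=A(z)$. By strict convexity, $w=(z+z')/2$ satisfies $\ell_i(w)\le d_i^*-c$ for all $i\in A(z)$ and some $c>0$.

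Consider times $a\to\infty$ with $y_k^a\to z$, and follow center $k$ until it leaves $U$. Let $T_a$ be the mass of the times at which it is selected during this passage. At those times $\ell_{i_t}(y_k^t)=d_{i_t}^*+o(1)$, so $i_t\in A(z)$. Summing (\ref{basic:eq}) with reference points $w$ and $z$ gives, respectively,
\[
0\le D^2-(2c-o(1))T_a,\qquad \delta^2\le o(1)+o(1)\,T_a.
\]
These inequalities are incompatible, so $y_k^t$ converges.

\emph{Step 4: the converse.} Take $K=n=1$, $Y=[-1,1]$ and $y^0=1$. Give the points $-1,0,1$ the weights $(1-\eta)/2,\eta,(1-\eta)/2$, where $0<\eta\le1/2$. Then $Y^*=\{0\}$.

If $\sum\rho_t<\infty$, a long initial run of samples equal to $1$ prevents convergence to $0$. If $\rho_t\ge\varepsilon$ infinitely often, then almost surely the point $1$ is sampled at infinitely many of these times, which also prevents it.

In the remaining case, $\rho_t\to0$, $\tau_t\to\infty$, and $\sum_m4^{-N_m(\varepsilon)}=\infty$ for some $\varepsilon\le1/2$. Put $\eta=\varepsilon/8$. Let $\zeta_t=1$ if the point $1$ is sampled, and $\zeta_t=-1$ otherwise. With probability at least $4^{-N_m(\varepsilon)}$, we have $\zeta_t=1$ throughout a fixed smallest subset of $J_m$ of mass at least $\varepsilon$. The sum of $\rho_t\zeta_t$ over the rest of $J_m$ is independent of this event, has mean at least $-\varepsilon/4$, and has variance tending to zero. By the second Borel--Cantelli lemma, $\sum_{J_m}\rho_t\zeta_t\ge\varepsilon/2$ infinitely often. But $y^t\to0$ would imply $y^{t+1}-y^t\ge r\rho_t(\zeta_t-o(1))$, and summing over these blocks gives a contradiction. \qed
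\end{proof}

\section{Stabilization of the Partition}

In this section and the next, $r>1$, $\Xi\subset Y$, and the steps are nonincreasing. The functions $F_\sigma$ are now continuously differentiable. Moreover,
\begin{equation}\label{proj:eq}
\Pi_Y(z-\rho g_i(z))=z-\rho g_i(z)+o(\rho)\quad\text{as }\rho\to0,\text{ uniformly in }z\in Y.
\end{equation}
Indeed, fix $\delta>0$. If $\|z-\xi_i\|\ge\delta$ and $\rho$ is small, then $z-\rho g_i(z)$ lies on the segment $[z,\xi_i]\subset Y$, and the projection is inactive. If $\|z-\xi_i\|<\delta$, the error is at most $\rho r\delta^{r-1}$.

\begin{theorem}\label{part:thm}
Let $r>1$ and $\Xi\subset Y$, and let the steps be nonincreasing and satisfy (\ref{C:eq}). Write $y^*=\lim y^t$. Almost surely, there is an assignment $\sigma^*$ with $\nabla F_{\sigma^*}(y^*)=0$ such that, for all large $t$, we have $\sigma^*\in\cA(y^t)$ and (\ref{sq:eq}) holds with $\sigma^*$ in place of $\sigma_t$. For these $t$, $\sigma_t(i)=\sigma^*(i)$ unless several centers remain exactly at $\xi_i$.
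\end{theorem}

\begin{proof}
\emph{Step 1: $\nabla F_{\sigma_t}(y^t)\to0$ almost surely.} Fix $\varepsilon>0$ and $\bar y\in Y^K$, and let $\cS=\{\sigma\in\cA(\bar y):\nabla F_\sigma(\bar y)=0\}$. Choose $c\in(0,1)$ and an open ball $U$ about $\bar y$ such that, on the ball of twice the radius, $\cA(y)\subset\cA(\bar y)$ and
\[
\|\nabla F_\sigma\|^2\ge3c\quad(\sigma\in\cA(\bar y)\setminus\cS),\qquad
\|\nabla F_\sigma\|\le\min\{\varepsilon,c/L\}\quad(\sigma\in\cS).
\]
Put $V=\min_{\sigma\in\cS}F_\sigma-F$, or $V=\max_{Y^K}F-F$ if $\cS$ is empty. On $Y^K$ this function is bounded and nonnegative, and $V(y^t)=0$ when $\sigma_t\in\cS$. Its increments $X_t=V(y^{t+1})-V(y^t)$ satisfy $|X_t|\le C\rho_t$ with $C=2L^2$. From $F\le F_{\sigma_t}$ and (\ref{proj:eq}),
\[
\E[F(y^{t+1})\mid\cF_t]\le F(y^t)-\rho_t\|\nabla F_{\sigma_t}(y^t)\|^2+o(\rho_t),
\]
with a deterministic error term. For large $t$ and $y^t\in U$, the first term of $V$ changes by at most $c\rho_t$. Hence $\E[X_t\mid\cF_t]\ge c\rho_t$ whenever $t$ is large, $y^t\in U$ and $\sigma_t\notin\cS$.

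Suppose that these conditions hold at time $a$. Let $\nu$ be the first later time at which $y^\nu\notin U$ or $\sigma_\nu\in\cS$. It is almost surely finite, because $V$ is bounded and $\tau_t\to\infty$. Set $\alpha=c/(2C^2)$. Using $\rho_t\le\rho_a$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
\[
\E[e^{-\alpha X_t/\rho_a}\mid\cF_t]\le1-\frac{\alpha c\rho_t}{2\rho_a},\qquad a\le t<\nu.
\]
The first factor equals $1-\alpha c/2$, and the later ones are at most one. By optional stopping,
\[
\Prob(\sigma_\nu\in\cS\mid\cF_a)\le\E[e^{-\alpha V(y^\nu)/\rho_a}\mid\cF_a]\le1-\alpha c/2.
\]
So the trajectory leaves $U$ after time $a$ with conditional probability at least $\alpha c/2$.

On the event $E_N=\{y^t\in U\text{ for all }t\ge N\}$, L\'evy's zero--one law gives $\Prob(E_N\mid\cF_a)\to1$. Therefore, on $E_N$, we eventually have $\sigma_a\in\cS$ and $\|\nabla F_{\sigma_a}(y^a)\|\le\varepsilon$. Finitely many balls $U$ cover $Y^K$, and the convergent sequence $y^t$ eventually stays in one of them. Letting $\varepsilon\to0$ along a sequence proves the claim. Since there are finitely many assignments, $\nabla F_{\sigma_t}(y^*)=0$ for all large $t$.

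\emph{Step 2: margins are at least proportional to the step.} We claim that almost surely, for every $i$ with $d_i(y^*)>0$,
\begin{equation}\label{margin:eq}
\liminf_{t\to\infty}\ \rho_t^{-1}\Bigl(\min_{l\ne\sigma_t(i)}\ell_i(y_l^t)-d_i(y^t)\Bigr)>0.
\end{equation}
Let $E_t(\varepsilon)\in\cF_t$ be the event that some value of $i_t$ would produce a next iterate $y^+$ with $\|\nabla F_{\sigma'}(y^+)\|\ge\varepsilon$ for all $\sigma'\in\cA(y^+)$. That value is drawn with probability at least $p_{\min}$. By Step~1 and the conditional Borel--Cantelli lemma, almost surely $E_t(\varepsilon)$ occurs only finitely often for every rational $\varepsilon>0$.

If (\ref{margin:eq}) fails, there is a subsequence on which $\sigma_t=\sigma$ is fixed and $\ell_i(y_l^t)-\ell_i(y_k^t)=o(\rho_t)$, where $k=\sigma(i)$ and $l\ne k$ is fixed. We have $\sum_{\sigma(j)=k}p_jg_j(y_k^*)=0$ and $g_i(y_k^*)\ne0$. Thus some $j$ in this cell satisfies $\langle g_i(y_k^*),g_j(y_k^*)\rangle=-c<0$. Let $y^+$ be the result of sampling $j$. By (\ref{proj:eq}),
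\[
\ell_i(y_k^+)=\ell_i(y_k^t)+(c+o(1))\rho_t,\qquad F_\sigma(y^+)=F(y^t)+o(\rho_t).
\]
Reassigning $i$ to $l$ gives $F(y^+)\le F(y^t)-(p_ic-o(1))\rho_t$. For any $\sigma'\in\cA(y^+)$, it follows that $F_{\sigma'}(y^t)-F_{\sigma'}(y^+)\ge(p_ic-o(1))\rho_t$. As $\|y^+-y^t\|\le L\rho_t$, we get $\|\nabla F_{\sigma'}(y^+)\|\ge p_ic/L-o(1)$. So $E_t(\varepsilon)$ occurs infinitely often for small $\varepsilon$, a contradiction.

\emph{Step 3: points with $d_i(y^*)>0$.} Since $F_{\sigma_{t+1}}(y^{t+1})\le F_{\sigma_t}(y^{t+1})$, Step~1 gives
\[
\begin{aligned}
F_{\sigma_{t+1}}(y^t)-F_{\sigma_t}(y^t)\le{}&\bigl[F_{\sigma_{t+1}}(y^t)-F_{\sigma_{t+1}}(y^{t+1})\bigr]\\
&+\bigl[F_{\sigma_t}(y^{t+1})-F_{\sigma_t}(y^t)\bigr]=o(\rho_t).
\end{aligned}
\]
If $\sigma_{t+1}(i)\ne\sigma_t(i)$, the left side is at least $p_i$ times the margin in (\ref{margin:eq}). Hence $\sigma_t(i)$ is eventually constant.

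\emph{Step 4: points with $d_j(y^*)=0$.} Eventually $\sigma_t(j)\in S_j(y^*)=\{k:y_k^*=\xi_j\}$. Suppose that some $k\in S_j(y^*)$ eventually serves a nonempty set $A'$ of points with $d_i(y^*)>0$, and let $A'$ contain all such points. Then $\sum_{i\in A'}p_ig_i(\xi_j)=0$, so $\xi_j$ lies in their convex hull. By (\ref{margin:eq}), each of them is strictly closer to $y_k^t$ than to every other center. This property defines an intersection of open half-spaces, so $\xi_j$ has it too, and $\sigma_t(j)=k$.

Otherwise, the centers in $S_j(y^*)$ are eventually moved only by the sample $j$. If there is one such center, $\sigma_t(j)$ is constant. If there are several, only a nearest one can move, so their largest distance from $\xi_j$ never decreases. It tends to zero, so they all remain exactly at $\xi_j$, and the choice among them does not affect (\ref{sq:eq}). We may therefore take $\sigma^*=\sigma_a$ for any sufficiently late $a$. \qed
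\end{proof}

\section{Local Optimality of the Limit}

Theorem~\ref{part:thm} still allows the centers to approach a tie from one side without ever crossing it. Whether this happens depends on the size of the sampling fluctuations relative to the slowest approach of a center to its limit. Put
\[
\varphi_r(t)=\begin{cases}\log t,&1<r\le2,\\ (t/\log t)^{1-2/r},&r>2.\end{cases}
\]

\begin{theorem}\label{main:thm}
Let $r>1$, and let $\rho_t>0$ be nonincreasing. The iterates (\ref{sq:eq}) converge almost surely to a local minimizer of $F$ on $Y^K$, for every instance with $\Xi\subset Y$, if and only if
\begin{equation}\label{main:eq}
\lim_{t\to\infty}\rho_t\log t=0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\rho_0+\dots+\rho_{t-1}}{\varphi_r(t)}=\infty.
\end{equation}
If (\ref{main:eq}) fails, there is a counterexample with $n=1$, $K\le3$ and $I\le5$ that works for every tie-breaking rule.
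\end{theorem}

The proof occupies the rest of this section. By Lemma~\ref{steps:lem}(a), conditions (\ref{main:eq}) imply (\ref{C:eq}). If (\ref{C:eq}) fails, the proof of Theorem~\ref{conv:thm} supplies the counterexample. We may therefore assume (\ref{C:eq}). For $r>2$, put $\beta=1/(r-2)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{lemma}\label{rate:lem}
For $r\le2$, we have $\tau_t=O(\varphi_r(t))$ if and only if $\rho_te^{\lambda\tau_t}=O(1)$ for some $\lambda>0$. For $r>2$, we have $\tau_t=O(\varphi_r(t))$ if and only if $\rho_t\tau_t^{2\beta}\log\tau_t=O(1)$.
\end{lemma}

\begin{proof}
Let $\Phi(\tau)$ be $e^{\lambda\tau}$ in the first case and $\tau^{1+2\beta}\log\tau$ in the second. The bound on $\rho_t$ gives $\Phi(\tau_{t+1})-\Phi(\tau_t)=O(1)$, so $\Phi(\tau_t)=O(t)$. Since $1/(1+2\beta)=1-2/r$, this yields $\tau_t=O(\varphi_r(t))$. The converse follows from $\rho_t\le\tau_t/t$, with $\lambda$ small in the first case. \qed
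\end{proof}

\subsection{Dynamics Within a Fixed Cell}

For $A\subset\{1,\dots,I\}$, the \emph{cell process} of $A$, started at time $a$ from a point of $Y$, is
\[
z^{t+1}=\Pi_Y\bigl(z^t-\rho_t\ind\{i_t\in A\}\,g_{i_t}(z^t)\bigr),\qquad t\ge a.
\]
For nonempty $A$, let $m_A$ be the unique minimizer of $f_A=\sum_{j\in A}p_j\ell_j$ on $\R^n$. It satisfies $\sum_{j\in A}p_jg_j(m_A)=0$, so it lies in the convex hull of the cell, and hence in $Y$. Put $\Delta_A=f_A-f_A(m_A)$. Define $q_A=r$ if $|A|=1$, or if $r<2$ and $m_A\in\{\xi_j:j\in A\}$. In all other cases, define $q_A=2$. Thus $q_A>2$ only for singletons with $r>2$.

\begin{lemma}\label{cell:lem}
For nonempty $A$, we have $c\|z-m_A\|^{q_A}\le\Delta_A(z)\le C\|z-m_A\|^{q_A}$ on $Y$. The errors $u_t=z^t-m_A$ satisfy
\begin{equation}\label{onestep:eq}
\E\|u_{t+1}\|^2\le\E\|u_t\|^2-2\rho_t\E\Delta_A(z^t)+L^2\rho_t^2.
\end{equation}
If $q_A\le2$, and $\mu>0$ is so small that $2\Delta_A(z)\ge\mu\|z-m_A\|^2$ on $Y$, then
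\begin{equation}\label{moment:eq}
\E\|u_t\|^2\le D^2e^{-\mu(\tau_t-\tau_a)}+C\sum_{s=a}^{t-1}\rho_s^2e^{-\mu(\tau_t-\tau_s)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta_A(z)=\sum_{j\in A}p_j[\ell_j(z)-\ell_j(m_A)-\langle g_j(m_A),z-m_A\rangle]$. If $\xi_j=m_A$, the bracket equals $\|z-m_A\|^r$. Otherwise $\ell_j$ is smooth near $m_A$ with positive definite Hessian. By strict convexity and compactness, the bracket then lies between two positive multiples of $\|z-m_A\|^2$. This proves the growth bounds. Taking expectations in (\ref{basic:eq}) gives (\ref{onestep:eq}), and iteration gives (\ref{moment:eq}). \qed
\end{proof}

We will repeatedly use the integral comparison $\sum_{s<t}\rho_se^{-\alpha(\tau_t-\tau_s)}\le1/\alpha$ for $\alpha>0$. The next lemma bounds from below the probability that a center moves away from one of its own points. It uses a change of measure and needs no nondegeneracy of the noise covariance.

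\begin{lemma}\label{tilt:lem}
Let $i\in A$ and $d=\ell_i(m_A)>0$. There are constants $\kappa,\theta_0,C>0$ with the following property. Let $W=\{b,\dots,b+N-1\}$ have mass $T$, let $0<h\le1$, and start the cell process at time $b$ with $\|z^b-m_A\|\le h$. For $t\in W$, let $R_t\ge0$ be a function of $(i_b,\dots,i_{t-1})$ that is unchanged when an entry from $A$ is replaced by another element of $A$. Suppose that $\E R_t\le\kappa h$ and
\[
\theta:=\frac{h^{q_A}+h^2/T+\rho_b}{h}\le\theta_0.
\]
Then $\Prob\bigl(\ell_i(z^t)>d+R_t\text{ for some }t\in W\bigr)\ge\frac14e^{-CN\theta^2}$.
\end{lemma}

\begin{proof}
Since $\sum_{j\in A}p_jg_j(m_A)=0$ and $g_i(m_A)\ne0$, there is $j_0\in A$ with $4\kappa:=\langle g_i(m_A),\xi_{j_0}-m_A\rangle>0$. The point $w=m_A+h(\xi_{j_0}-m_A)\in Y$ satisfies $\ell_i(w)\ge d+4\kappa h$ and $\Delta_A(w)\le Ch^{q_A}$.

Let $p_A=\sum_{j\in A}p_j$ and $s=M\theta$, where the constant $M$ is chosen below and $\theta_0=p_i/M$. Let $\mathbb{Q}$ be the law under which the samples in $W$ are independent with weights
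\[
p_j'=(1+s)p_j-sp_A\ind\{j=i\}\quad(j\in A),\qquad p_j'=p_j\quad(j\notin A).
\]
The total weight of $A$ is unchanged, so $R_t$ has the same law under $\mathbb{Q}$ as under $\Prob$. Up to an additive constant, $\sum_{j\in A}p_j'\ell_j$ equals $\psi=(1+s)\Delta_A-sp_A(\ell_i-d)$.

Let $\nu$ be the first $t\in W$ with $\ell_i(z^t)>d+R_t$, or $\infty$ if there is none. Summing (\ref{basic:eq}) up to this stopping time gives
\[
\E_{\mathbb{Q}}\sum_{t\in W,\ t<\nu}\rho_t\bigl(\psi(z^t)-\psi(w)\bigr)\le C(h^2+\rho_bT).
\]
For $t<\nu$, we have $\psi(z^t)-\psi(w)\ge sp_A(4\kappa h-R_t)-Ch^{q_A}$. Therefore
\[
sp_A\kappa hT\bigl(4\,\mathbb{Q}(\nu=\infty)-1\bigr)\le C\theta hT,
\]
with $C$ independent of $M$. For $M$ large, this gives $\mathbb{Q}(\nu<\infty)\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\Prob(\nu<\infty)\,\E\Bigl(\frac{d\mathbb{Q}}{d\Prob}\Bigr)^2=\Prob(\nu<\infty)\Bigl(1+\sum_j\frac{(p_j'-p_j)^2}{p_j}\Bigr)^N.
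\]
The last factor is at most $e^{CN\theta^2}$. \qed
\end{proof}

\subsection{Sufficiency of the Criterion}

\begin{lemma}\label{cross:lem}
Assume (\ref{main:eq}). Let $z^t$ and $v^t$ be the cell processes of disjoint sets $A$ and $B$, started at time $a$ from arbitrary points of $Y$. If $B$ is empty, put $m_B=v^a$ and $\Delta_B=0$. Suppose that $i\in A$ and $\ell_i(m_A)=\ell_i(m_B)=d>0$. Then, almost surely, $\ell_i(z^t)>\ell_i(v^t)$ for some $t\ge a$.
\end{lemma}

\begin{proof}
Call this event a crossing. It suffices to bound its probability below by a constant $c_0>0$ independent of $a$ and of the starting points. Indeed, by the Markov property, the conditional probability of never crossing is then at most $1-c_0$ at every time, and L\'evy's zero--one law applies. By restarting later, we may assume that $a$ is large. Since $d>0$, we have $|A|\ge2$, so $q:=q_A\in(1,2]$. All constants below are independent of $a$, of the starting points, and of the time $\bar t$ to be chosen.

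\smallskip
\emph{Case 1: $B$ is empty or $q_B\le2$.} Take $\mu$ as in Lemma~\ref{cell:lem}, valid for $A$ and, if it is nonempty, for $B$. Put $\lambda=\mu/4$. For every $r>1$, Lemma~\ref{rate:lem} shows that $\rho_te^{\lambda\tau_t}$ is unbounded. Let $\bar t$ be a sufficiently late time at which this sequence attains a new maximum. This is the device known as P\'olya peaks. With $\bar\rho=\rho_{\bar t}$ and $\bar\tau=\tau_{\bar t}$,
\begin{equation}\label{peak:eq}
\bar\rho\le\rho_t\le\bar\rho\,e^{\lambda(\bar\tau-\tau_t)}\quad(t\le\bar t),\qquad e^{-\lambda(\bar\tau-\tau_a)}\le\bar\rho.
\end{equation}
Substitution in (\ref{moment:eq}) gives
\begin{equation}\label{peakmoment:eq}
\E\|z^t-m_A\|^2+\E\|v^t-m_B\|^2\le C\bar\rho\,e^{\lambda(\bar\tau-\tau_t)},\qquad a\le t\le\bar t.
\end{equation}
Sum (\ref{onestep:eq}) over the times with $\bar\tau-4\le\tau_t<\bar\tau-3$. By (\ref{peak:eq}) and (\ref{peakmoment:eq}), some deterministic time $b$ in this range satisfies $\E[\Delta_A(z^b)+\Delta_B(v^b)]\le C\bar\rho$.

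Put $h_0=\bar\rho^{1/q}$. We claim that, for suitable constants $M_1,c_1>0$, the event
\[
G=\{\Delta_A(z^b)+\Delta_B(v^b)\le M_1\bar\rho,\quad\ell_i(v^b)\le d+M_1h_0\}
\]
has probability at least $c_1$. If $B$ is empty or $q_B\le q$, then $\E\|v^b-m_B\|\le Ch_0$, and Markov's inequality proves the claim.

The remaining possibility is $q=r<2=q_B$. In this case $\ell_j$ is smooth near $m_B$ for every $j\in B\cup\{i\}$, and the eigenvalues of $\Gamma=\nabla^2f_B(m_B)$ are at least $\mu$. Put $u_t=v^t-m_B$ and $\zeta_t=\ind\{i_t\in B\}g_{i_t}(m_B)$. The $\zeta_t$ are independent and centered. The vector $\tilde g_t=(u_t-u_{t+1})/\rho_t$ has norm at most $L$. It equals $\ind\{i_t\in B\}g_{i_t}(v^t)$ in a fixed neighborhood of $m_B$, where the projection is inactive. Hence
\[
\tilde g_t=\Gamma u_t+\zeta_t+\zeta_t'+\epsilon_t,\qquad\|\zeta_t'\|\le C\|u_t\|,\qquad\|\epsilon_t\|\le C\|u_t\|^2,
\]
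where $\epsilon_t=\E[\tilde g_t\mid\cF_t]-\Gamma u_t$ and the $\zeta_t'$ are martingale differences. The deterministic matrices $P_t=\prod_{t\le s<b}(\mathrm{Id}-\rho_s\Gamma)$ have norm at most $e^{-\mu(\tau_b-\tau_t)}$, and
\[
u_b=P_au_a-\sum_{t=a}^{b-1}\rho_tP_{t+1}(\zeta_t+\zeta_t'+\epsilon_t).
\]
By (\ref{peak:eq}) and (\ref{peakmoment:eq}), we have $\|P_au_a\|\le C\bar\rho$ and
\[
\begin{aligned}
\E\Bigl\|\sum_t\rho_tP_{t+1}\epsilon_t\Bigr\|&\le C\bar\rho\sum_t\rho_te^{-(\mu-\lambda)(\tau_b-\tau_t)}\le C\bar\rho,\\
\E\Bigl\|\sum_t\rho_tP_{t+1}\zeta_t'\Bigr\|^2&\le C\bar\rho^2\sum_t\rho_te^{-2(\mu-\lambda)(\tau_b-\tau_t)}\le C\bar\rho^2.
\end{aligned}
\]
Also $\ell_i(v^b)-d\le\langle g_i(m_B),u_b\rangle+C\|u_b\|^2$. Thus $\ell_i(v^b)-d\le X+X'$, where $\E|X'|\le C\bar\rho\le Ch_0$ and
\[
X=\sum_tX_t,\qquad X_t=-\rho_t\langle g_i(m_B),P_{t+1}\zeta_t\rangle.
\]
Each $X_t$ is a centered function of $i_t$, so $X_t^2\le\E X_t^2/p_{\min}$. By independence, $\E X^4\le\chi(\E X^2)^2$ with $\chi=3+1/p_{\min}$. H\"older's inequality gives $\E|X|\ge(\E X^2/\chi)^{1/2}$, while $\E X=0$ gives $\E|X|\le2(\E X^2\,\Prob(X<0))^{1/2}$. Consequently $\Prob(X\le0)\ge1/(4\chi)$, which also holds if $X\equiv0$. Markov's inequality for $X'$ and $\Delta_A(z^b)+\Delta_B(v^b)$ now proves the claim.

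Let $W$ be the shortest window starting at $b$ whose mass $T$ is at least $h_0^2/\bar\rho$. Since $\bar\rho\le h_0^2/\bar\rho\le1$, this window ends before $\bar t$, and its steps lie in $[\bar\rho,C\bar\rho]$. Hence $T\le Ch_0^2/\bar\rho$ and $N=|W|\le Ch_0^2/\bar\rho^2$.

Condition on $\cF_b$ and suppose that $G$ occurs. By (\ref{basic:eq}) with reference point $v^b$,
\[
\E[\|v^t-v^b\|^2\mid\cF_b]\le2T\Delta_B(v^b)+L^2\rho_bT\le Ch_0^2,\qquad t\in W.
\]
Put $R_t=M_1h_0+L\|v^t-v^b\|$, so that $\ell_i(v^t)\le d+R_t$. These variables do not distinguish between samples from $A$. Lemma~\ref{tilt:lem} applies with $h=M_2h_0$ for a large constant $M_2$, because $h\to0$ and $\theta\le C\bar\rho/h_0\to0$ as $\bar t\to\infty$. Since $N\theta^2\le C$, a crossing has probability at least $c_1e^{-C}/4$.

\smallskip
\emph{Case 2: $r>2$ and $B=\{j\}$.} Put $x_t=\|v^t-\xi_j\|$. When $j$ is sampled,
\begin{equation}\label{single:eq}
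x_{t+1}=x_t(1-r\rho_tx_t^{r-2}).
\end{equation}
Unless $x_t=0$, this gives $x_{t+1}^{2-r}\ge x_t^{2-r}+r(r-2)\rho_t$. By Lemma~\ref{steps:lem}(b), there is a constant $M_1$ such that, almost surely,
\begin{equation}\label{rival:eq}
\ell_i(v^t)\le d+Lx_t\le d+M_1\tau_t^{-\beta}\quad\text{for all large }t.
\end{equation}

Let $\bar t$ be a late time at which $\rho_t\tau_t^{2\beta}\log\tau_t$ attains a new maximum $\Lambda$. By Lemma~\ref{rate:lem}, $\Lambda\to\infty$ along such times. Define $\bar\rho$ and $\bar\tau$ as before. Then $\bar\rho\ge\bar\tau^{-2\beta-1}$, and $\bar\rho\le\rho_t\le C\bar\rho$ whenever $\bar\tau/2\le\tau_t\le\bar\tau$. This range contains at least $\sqrt{\bar\tau}/4$ disjoint stages, each consisting of a waiting period of mass in $[\sqrt{\bar\tau},\sqrt{\bar\tau}+1]$ followed by a window $W$ of mass in $[1,2]$.

Condition on the history before a stage, and let $b=\min W$. By (\ref{moment:eq}), the conditional mean of $\|z^b-m_A\|^2$ is at most $D^2e^{-\mu\sqrt{\bar\tau}}+C\bar\rho\le C\bar\rho$. Take
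\[
R_t=M_1(\bar\tau/2)^{-\beta},\qquad h=M_2(\bar\rho^{1/2}+\bar\tau^{-\beta}).
\]
For a large constant $M_2$, we have $R_t\le\kappa h$, and $\|z^b-m_A\|\le h$ with conditional probability at least $1/2$. Here $q=2$, so $\theta\le Ch\to0$. Since $N\le2/\bar\rho$,
\[
N\theta^2\le C\bigl(1+\bar\tau^{-2\beta}/\bar\rho\bigr)=C\bigl(1+\Lambda^{-1}\log\bar\tau\bigr).
\]
By Lemma~\ref{tilt:lem}, once $\Lambda$ is large, each stage contains a time with $\ell_i(z^t)>d+M_1\tau_t^{-\beta}$ with conditional probability at least $c\bar\tau^{-1/4}$. The probability that all stages fail is at most $\exp(-c\bar\tau^{1/4}/4)$, which tends to zero. Together with (\ref{rival:eq}), this shows that a crossing has probability one. \qed
\end{proof}

\begin{proof}[of sufficiency in Theorem~\ref{main:thm}]
Take $y^*$ and $\sigma^*$ from Theorem~\ref{part:thm}. Suppose that $S_i(y^*)$ is a singleton whenever $d_i(y^*)>0$. Then any $\sigma\in\cA(y^*)$ differs from $\sigma^*$ only at points at distance zero, which contribute nothing to the gradient. So $\nabla F_\sigma(y^*)=0$, and $y^*$ is a local minimizer by Lemma~\ref{crit:lem}(a).

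Otherwise, some $i$ with $d_i(y^*)>0$ has a second nearest center $l\ne k=\sigma^*(i)$. Let $A$ and $B$ be the cells of $k$ and $l$. From some time $a$ on, $y_k^t$ and $y_l^t$ coincide with the cell processes of $A$ and $B$, and $\ell_i(y_k^t)\le\ell_i(y_l^t)$. Their limits are $m_A$ and $m_B$, so $\ell_i(m_A)=\ell_i(m_B)>0$. For each fixed tuple $(a,i,k,l,A,B)$, Lemma~\ref{cross:lem}, applied conditionally on $\cF_a$, shows that this event has probability zero. There are only countably many tuples. \qed
\end{proof}

\subsection{Necessity of the Criterion}

\begin{proof}[of necessity in Theorem~\ref{main:thm}]
It remains to treat steps satisfying (\ref{C:eq}) and $\tau_t=O(\varphi_r(t))$. Take $n=1$, $K=3$, $Y=[-11,11]$ and $y^0=(0,17/8,10)$. For a small $\eta\in(0,1/4)$, the data consist of three groups:
\begin{enumerate}
\item a cell $A$ containing $-1$ and $1$, each of weight $1/4$;
\item a cell $B$ containing the point $2$ with weight $\eta$ if $r>2$, or the points $3/2$ and $5/2$ with weights $\eta/2$ if $r\le2$;
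\item the point $10$, with weight $1/2-\eta$.
\end{enumerate}
Let $a=t_{m_0}$ be large. Start the cell processes $z^t$ of $A$ and $v^t=2+x_t$ of $B$ from $z^a=0$ and $x_a=1/8$. Their projections are inactive, since a step can overshoot its data point by at most $L\rho_t$. We will choose $\eta$, and then $a$, so that with positive probability
\begin{equation}\label{trap:eq}
|z^t|<x_t\le1/4\quad\text{for all }t\ge a.
\end{equation}
The constants below do not depend on $\eta$ or $a$.

\emph{The first center.} The ratio $f_A'(z)/z$ extends to a positive continuous function on $Y$. Therefore
\[
z^{t+1}=(1-\rho_t\mu_t)z^t+\rho_t\zeta_t,\qquad0<\mu\le\mu_t\le C,
\]
where $\mu_t=f_A'(z^t)/z^t$ and the $\zeta_t$ are martingale differences bounded by $2L$. Put $\omega(\tau)=\tau^{-\beta}$ if $r>2$. If $r\le2$, put $\omega(\tau)=e^{-\lambda\tau}$ with a sufficiently small $\lambda\in(0,\mu/4]$. In both cases, Lemma~\ref{rate:lem} gives $\rho_t\le C\omega(\tau_t)^2/\log\tau_t$ for large $t$, so $\sum_{J_m}\rho_t^2\le C\omega(m)^2/\log m$.

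By the maximal Azuma--Hoeffding inequality, there is $C_1$ such that all partial sums of $\rho_t\zeta_t$ over $J_m$ are bounded in absolute value by $C_1\omega(m)$, except with probability $m^{-2}$. When this bound holds, summation by parts gives
\[
|z^t|\le e^{-\mu(\tau_t-\tau_{t_m})}|z^{t_m}|+2C_1\omega(m),\qquad t_m\le t\le t_{m+1}.
\]
Here we used that the weights $\prod_{s<u<t}(1-\rho_u\mu_u)$ lie in $[0,1]$ and increase with $s$. Late blocks have mass at least $1/2$, and $\omega(m+1)\ge e^{-\mu/4}\omega(m)$. Induction from $z^a=0$ shows that, with probability tending to one as $a\to\infty$,
\begin{equation}\label{fast:eq}
|z^t|\le C_2\,\omega(\tau_t)\quad\text{for all }t\ge a.
\end{equation}

\emph{The second center, $r>2$.} By (\ref{single:eq}), $0<x_t\le1/8$ and $x_{t+1}^{2-r}\le x_t^{2-r}+C_3\rho_t\ind\{i_t\in B\}$. For fixed $\eta$, Lemma~\ref{steps:lem}(b) shows that, with probability tending to one as $a\to\infty$,
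\[
x_t^{2-r}\le8^{r-2}+2C_3\eta\tau_t\le3C_3\eta\tau_t\quad\text{for all }t\ge a.
\]
Choose $\eta$ with $(3C_3\eta)^{-\beta}>C_2$. Together with (\ref{fast:eq}), this gives (\ref{trap:eq}).

\emph{The second center, $r\le2$.} As for the first center, $x_{t+1}=(1-\rho_t\mu_t')x_t+\rho_t\zeta_t'$. Here $\mu_t'$ is $\cF_t$-measurable, $0<\mu_t'\le C_3\eta$, and the martingale differences $\zeta_t'$ are bounded by $2L$. Choose $\eta\le\lambda/(4C_3)$. For large $a$, the products $P_t=\prod_{a\le s<t}(1-\rho_s\mu_s')$ lie in $[e^{-\lambda\tau_t/2},1]$. Since $P_{t+1}$ is $\cF_t$-measurable, $x_t/P_t$ is a martingale starting from $1/8$. Its variance is at most
\[
C\sum_{s\ge a}\rho_s^2e^{\lambda\tau_s}\le C\sum_{s\ge a}\rho_se^{-\lambda\tau_s},
\]
which tends to zero as $a\to\infty$. By Doob's inequality, with probability tending to one, $e^{-\lambda\tau_t/2}/16\le x_t\le1/4$ for all $t\ge a$. For large $a$, this and (\ref{fast:eq}) give (\ref{trap:eq}).

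\emph{Conclusion.} With positive probability, independently of (\ref{trap:eq}), the first $a$ samples all equal $10$, so that $y^a=y^0$. Under (\ref{trap:eq}), each of the three groups is strictly closest to its own center. By induction, $y^t=(z^t,2+x_t,10)$ for all $t\ge a$, whatever the tie-breaking rule. By Theorem~\ref{part:thm}, the limit is $(0,2,10)$. There the point $1$ is equidistant from the first two centers, and giving it to the second produces an active assignment with nonzero gradient. The limit is interior to $Y^K$, so by Lemma~\ref{crit:lem}(a) it is not a local minimizer. \qed
\end{proof}

\section{Choice of the Learning Rate}

\begin{corollary}
Let $r>1$ and $\rho_t=c(t+t_0)^{-\gamma}$, where $c,t_0>0$ and $\gamma\ge0$. The algorithm converges almost surely to a local minimizer for every instance with $\Xi\subset Y$ if and only if
\[
0<\gamma<1\quad(1<r\le2),\qquad\qquad0<\gamma\le2/r\quad(r>2).
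\]
For $r>4$, no nonincreasing sequence satisfying (\ref{rm:eq}) has this property.
\end{corollary}

\begin{proof}
The first condition in (\ref{main:eq}) means $\gamma>0$. The sum $\tau_t$ has order $t^{1-\gamma}$ for $\gamma<1$ and is $O(\log t)$ for $\gamma\ge1$, which gives the stated ranges. Under (\ref{rm:eq}), the Cauchy--Schwarz inequality gives $\tau_t=O(\sqrt t)$. This is $O(\varphi_r(t))$ when $r>4$. \qed
\end{proof}

\begin{remark}
If either $r>1$ or $\Xi\subset Y$ is dropped, no step sequence guarantees local optimality for all instances. By Theorem~\ref{conv:thm}, we may assume (\ref{C:eq}). Take $Y=[0,2]$ and $y^0=(0,2)$, and resolve ties in favor of the first center. Give the point $1$ weight $1/3$. Put the remaining weight at $0$ if $r=1$, and at $-1$ if $r>1$. The second center is never selected, and the first tends to $0$ by Theorem~\ref{conv:thm} with $K=1$. The limit $(0,2)$ is not a local minimizer, since moving the second center to the left decreases $F$.
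\end{remark}

\section{Conclusions}

For nonincreasing learning rates, local optimality of Stochastic Quantization on all finite datasets is governed by two sharp conditions. The steps must be $o(1/\log t)$ for the centers to settle, and their partial sums must not be $O(\varphi_r(t))$ for sampling noise to break ties. The threshold changes at $r=2$ because, for $r>2$, a center serving a single point approaches it only polynomially in $\tau_t$. Steps satisfying (\ref{C:eq}) that are too small still produce a stable partition, and a tie at the limit is then the only obstruction to local optimality.

Theorem~\ref{conv:thm} allows arbitrary step sequences, whereas Theorems~\ref{part:thm} and~\ref{main:thm} use monotonicity. Criteria for local optimality with nonmonotone steps, and for the momentum and adaptive variants in \cite{KN}, are not established here.

\end{document}
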